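# Log-periodic eigenvectors and a mobility edge in random graphs with discrete scale invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multi-Scale Model is a random graph with infinite-mean weights whose connection probability is invariant under node aggregation. Its leading eigenvalues have been predicted to lie on a Gamma-function spiral, with log-periodic eigenvectors, until noise takes over after $O(\ln n)$ modes. We prove that this structure extends to polynomially many modes. We treat the realized adjacency matrix in the sparse scaling, with sampled or deterministic Pareto($\alpha$) weights, $0<\alpha<1$. Statements about individual modes hold for all but a vanishing fraction of the indices. For $\ln n\le K\le n^{1/3-\epsilon}$, the first $K$ eigenvectors are asymptotically explicit log-periodic waves on a core of nodes of intermediate weight. For $n^{1/3+\epsilon}\le K\le n^{1/2-\epsilon}$ they are asymptotically orthogonal to those waves on the core. The wave carries the whole mass up to index $\ln n\,\ln\ln n/(\pi^2\alpha)$. The next eigenvectors are localized around hubs, and they delocalize at a mobility edge $|\lambda|=n^{1/3+o(1)}$. In the localized phase the eigenvalues still alternate in sign and satisfy a corrected spiral equation.

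## Introduction

In a hidden-variable model of a network, each node carries a weight, and the weights determine the edge probabilities. Requiring that these probabilities keep their form when nodes are merged leads to the Multi-Scale Model (MSM) [1], whose annealed version has weights of infinite mean [2]. This model attracts a class of heavy-tailed random graphs under repeated aggregation [3].

Catanzaro, Hazra and Garlaschelli [4] asked how the invariance shows in the spectrum. They made a formal calculation for the expected adjacency matrix and supported it by simulations. They found eigenvalues of order $\sqrt n$ and alternating sign, located where a spiral meets the real axis, with log-periodic eigenvectors. The spiral and the log-periodic form used below are theirs. A central question in [4] is how much of this survives in a realized graph. Since the noise also has norm of order $\sqrt n$, they argued that at most $O(\ln n)$ modes do, and they left the remaining spectrum open.

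We show that log-periodicity survives for $n^{1/3-o(1)}$ modes. Most of these eigenvectors are concentrated on a few hubs and their neighbours. Their small remainder on the intermediate nodes is nevertheless a single log-periodic wave, and its phase determines the position of the eigenvalue. The same exponent $1/3$ marks a localization–delocalization transition.

We know of no earlier rigorous result on the eigenvectors of the MSM. For lighter-tailed weights, hub eigenvalues were identified in [5]. The closest eigenvector result is that of Buc-d'Alché and Knowles [6], who prove semilocalization near the spectral edge and localization for extremal eigenvalues. They need all edge probabilities to be small, whereas the hubs of the MSM form a clique. Localization transitions have also been proved for critical Erdős–Rényi graphs [7] and for Rosenzweig–Porter matrices [8]. The latter provide the heuristic for our exponent.

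## Results

### Model definition and matrix decomposition

Fix $0<\alpha<1$. The weights $x_1,\dots,x_n$ are either independent with density $\alpha x^{-1-\alpha}$ on $[1,\infty)$, or equal to $(n/i)^{1/\alpha}$. All theorems hold for both choices and any fixed $\epsilon>0$, as $n\to\infty$. Given the weights, distinct nodes are joined independently with probability $1-\exp(-n^{-1/\alpha}x_ix_j)$.

Put $t_i=nx_i^{-\alpha}$ and label the nodes so that $t_i$ increases. Then $t_i=i$ for deterministic weights, and otherwise the $t_i$ are an ordered uniform sample from $(0,n)$. Write the adjacency matrix as $A=P+H$, where
$$P_{ij}=F(t_it_j/n),\qquad F(s)=1-\exp(-s^{-1/\alpha}).\tag{1}$$
We include the diagonal in $P$, so $H_{ii}=-P_{ii}$. Let $v_k$ be orthonormal eigenvectors of $A$, with $|\lambda_1|\ge|\lambda_2|\ge\cdots$.

The noise is described by $V=F(1-F)$, by $V_{ij}=V(t_it_j/n)$, and by
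$$D(t)=\frac nt\int_0^tV(s)\,ds,\qquad c_\alpha=\int_0^\infty V(s)\,ds=(2^\alpha-1)\Gamma(1-\alpha).\tag{2}$$
The signal is described by
$$\Lambda(p)=\int_0^\infty F(s)s^{-1/2+\mathrm ip}\,ds=-\alpha\,\Gamma\!\left(-\tfrac\alpha2-\mathrm i\alpha p\right).\tag{3}$$
For $p\ge0$, $|\Lambda(p)|$ decreases strictly to zero. For $0<|\lambda|<\Lambda(0)\sqrt n$, define a frequency $\Omega>0$ and a phase $\vartheta$ by
$$\lambda e^{2\mathrm i\vartheta}=\sqrt n\,\Lambda(\Omega).\tag{4}$$
The associated log-periodic wave is
$$w_\lambda(i)=t_i^{-1/2}\cos\!\big(\Omega\ln(t_i/\sqrt n)-\vartheta\big).\tag{5}$$
The spiral of [4], whose parameter is $\omega=\alpha\Omega$, is $\sigma(\Omega)=\sqrt n\,\Lambda(\Omega)\,n^{\mathrm i\Omega}$.

### Number of leading eigenvalues

**Theorem 1.** *Uniformly for $n^{1/4+\epsilon}\le\lambda\le(\Lambda(0)-\epsilon)\sqrt n$,*
$$\#\{k:|\lambda_k|>\lambda\}=(1+o_P(1))\left(\frac{\Omega\ln n}{\pi}+\frac{2c_\alpha n}{\lambda^2}\right).\tag{6}$$

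The first term counts waves and the second counts hub modes. At any fixed multiple of $\sqrt n$ the second term is bounded, so $\|H\|$ is not the edge of a dense bulk. Hub modes begin to matter only at the index
$$k_*=\frac{\ln n\,\ln\ln n}{\pi^2\alpha}.\tag{7}$$

### Log-periodic eigenvectors

Let $R=\exp(\sqrt{\ln n})=n^{o(1)}$. Given a deterministic $K=K_n$, divide the nodes into hubs, core and outer nodes:
$$\mathcal H=\{t_i\le KR\},\qquad\mathcal C=\{KR<t_i\le n/(KR^2)\},\qquad\mathcal O=\{t_i>n/(KR^2)\}.\tag{8}$$
Sets used as subscripts denote restrictions. Let
$$\operatorname{cor}(v,w)=\frac{|\langle v_{\mathcal C},w_{\mathcal C}\rangle|}{\|v_{\mathcal C}\|\,\|w_{\mathcal C}\|},$$
taken to be $0$ when undefined. From now on the index $k$ is drawn uniformly from a stated range, independently of the graph, and probabilities refer to the joint law.

**Theorem 2.** *Let $k$ be uniform in $[1,K]$. Then, in probability,*
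$$\operatorname{cor}(v_k,w_{\lambda_k})\longrightarrow\begin{cases}1,&\ln n\le K\le n^{1/3-\epsilon},\\0,&n^{1/3+\epsilon}\le K\le n^{1/2-\epsilon}.\end{cases}$$

No smoothing of the eigenvector is involved, and the eigenvalue fixes both the frequency and the phase.

### Three phases and the mobility edge

For $|\lambda_k|=o(\sqrt n)$, let $m=m_k$ be the largest solution of $D(m)=\lambda_k^2$. Let $y_k$ be the unit vector proportional to $1/(t_i-m)$ on $\{|t_i-m|\le m/2\}$ and zero elsewhere. If $m=t_i$, it is the $i$-th coordinate vector.

**Theorem 3.** *Errors in vectors are measured in Euclidean norm.*

*(a) Let $\ln n\le K\le k_*$ and let $k$ be uniform in $[1,K]$. Then*
$$v_k=\pm\,w_{\lambda_k}/\|w_{\lambda_k}\|+o_P(1).$$

*(b) Let $(1+\epsilon)k_*\le K\le n^{1/3-\epsilon}$ and let $k$ be uniform in $(k_*,K]$. Then*
$$v_k=\pm\tfrac1{\sqrt2}\big(y_k+Hy_k/\lambda_k\big)+o_P(1),\qquad 1/\|v_k\|_\infty=O_P(1).$$
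*Moreover, $K\|(v_k)_{\mathcal C}\|^2/\ln n$ and its reciprocal are $O_P(1)$.*

*(c) Let $n^{1/3+\epsilon}\le K\le n^{1/2-\epsilon}$ and let $k$ be uniform in $[1,K]$. With probability tending to one,*
$$\|v_k\|_\infty^2\le R^8\big(n/K^3+K^2/n\big)\longrightarrow0.$$

By (6), the transition between (b) and (c) lies at $|\lambda|=n^{1/3+o(1)}$. Heuristically, $A^2$ acts on the relevant hubs as a diagonal matrix with spacing $n/k^2$, perturbed by entries of size $\sqrt{n/k}$. These scales meet at $k=n^{1/3}$.

### The spiral in the localized phase

For $0<s<n$, define
$$S(s)=\sum_{i=1}^n\frac1{t_i-s}-\ln\frac{n-s}{s}=-\pi\cot\Theta(s),\tag{9}$$
where $\Theta$ is continuous and increasing, with $\Theta(t_i)=i\pi$. For deterministic weights, $\Theta(s)=\pi s+o(1)$ when $1\ll s\ll n$.

**Theorem 4.** *In the setting of Theorem 3(b), with $\Omega$ and $m$ determined by $\lambda_k$,*
$$\lambda_k=(1+o_P(1))\,\sigma(\Omega)\,m^{-2\mathrm i\Omega}\,e^{\mathrm i(2\Theta(m)+\theta_\alpha)},\qquad\theta_\alpha=\pi\Big(\frac12+\frac\alpha{12}+\frac1{3\alpha}\Big).\tag{10}$$
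*Moreover, $\Theta(m_{k+1})-\Theta(m_k)\to\pi/2$ in probability, and $\lambda_k\lambda_{k+1}<0$ with probability tending to one.*

The moduli in (10) agree by (4), so the content of the equation is its phase. That phase advances by $\pi$ from one eigenvalue to the next, so (10) resolves individual eigenvalues. It is a secular equation of the kind found by Šeba for point scatterers [9,10], with its parameter set by the spiral.

## Discussion

The modes that are waves on the whole graph outnumber the prediction of [4] by a factor of order $\ln\ln n$. Beyond them, the separation into signal and noise occurs within each eigenvector. The hubs and their neighbours hold the mass, while the core retains the scale-invariant wave.

The main difficulty is to show that this small wave does not vanish. We do so by an asymptotic identity between its amplitude and the entries on the hubs (Lemma 5). Near those hubs the eigenvalue problem becomes a difference equation, which Faddeev's quantum dilogarithm solves. This is the origin of $\theta_\alpha$.

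The results are asymptotic and make no prediction at the sizes simulated in [4]. They do not describe a fixed mode such as $v_1$, the critical window around $n^{1/3}$, or eigenvalues below $n^{1/4}$. The negative half of Theorem 2 concerns the full core (8). Whether the wave remains visible beyond $n^{1/3}$ on a narrower set, or after local averaging, is open.

## Methods

### Conventions

Constants in $\lesssim$ and $\asymp$ depend only on fixed parameters. We write $X\prec Y$ or $X=O_\prec(Y)$ when $|X|\le(\ln n)^CY$. The pairing $\langle\cdot,\cdot\rangle$ is bilinear. We put
$$E=\lambda/\sqrt n,\qquad\mu=c_\alpha n/\lambda^2,\qquad M(p)=\Lambda(p)\Lambda(-p),\qquad\delta=\min(\epsilon,\tfrac14,\tfrac1\alpha-1).$$
Stirling's formula gives $\Omega\sim\ln\mu/(\pi\alpha)$ as $\mu\to\infty$. For $t\gtrsim1$ we have $D(t)\asymp n/t$ and
$$D(t)=\frac{c_\alpha n}t\big(1+O(t^{-\delta})\big),\qquad D'(t)=-\frac{c_\alpha n}{t^2}\big(1+O(t^{-\delta})\big).\tag{11}$$
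In particular $m\sim\mu$ as $\mu\to\infty$.

### Regularity of the weights

We work on the event that, for all $0<s\le n$,
$$|\#\{t_j\le s\}-s|\le C_0\sqrt s\ln(2+s),\qquad\#\{s\le t_j\le s+1\}\le C_0\ln(2+s).\tag{12}$$
By Bernstein's inequality and a union bound, its probability tends to one as $C_0\to\infty$, uniformly in $n$. It implies $t_1\gtrsim1$. Integration by parts gives $\sum_jV_{ij}\lesssim n/t_i$ and $\sum_jV_{ij}=D(t_i)+O_\prec(\sqrt{n/t_i})$.

Put $S_i(s)=S(s)-(t_i-s)^{-1}$ and $\Xi_i=\sum_{j\ne i}(t_j-t_i)^{-2}+|S_i(t_i)|$. For fixed $C$ and $1\ll K\ll n$,
$$\lim_{L\to\infty}\limsup_n K^{-1}\,\mathbb E\,\#\{i:K/C\le t_i\le CK,\ \Xi_i>L\}=0.\tag{13}$$
This is clear for $t_i=i$. For sampled weights, condition on one point. With probability $1-O(s)$ no other point is within distance $s$. With such points omitted, both sums have mean and variance bounded in terms of $s$.

### Results used from the literature

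*Matrix Bernstein inequality* [11]. Let $Y_j$ be independent centred matrices of dimensions at most $n$, with $\|Y_j\|\le L$. Suppose $\sum\mathbb EY_jY_j^T$ and $\sum\mathbb EY_j^TY_j$ have norm at most $s^2$. Then $\|\sum Y_j\|\prec s+L$ with probability $1-O(n^{-20})$.

*Talagrand's inequality* [12]. A convex 1-Lipschitz function of independent $[0,1]$-valued variables differs from its median by more than $s$ with probability at most $4e^{-s^2/4}$.

*Quantum dilogarithm* [13, Appendix A]. Let $b>0$ and $c_b=\mathrm i(b+b^{-1})/2$. The function
$$\Phi_b(z)=\exp\int_{\mathbb R+\mathrm i0}\frac{e^{-2\mathrm izs}\,ds}{4s\sinh(bs)\sinh(s/b)}$$
extends meromorphically to $\mathbb C$. Its poles are $c_b+\mathrm ijb+\mathrm il/b$ for integers $j,l\ge0$, and its zeros are their negatives. Those at $\pm c_b$ are simple. It satisfies
$$\begin{aligned}\Phi_b(z-\mathrm ib^{\pm1}/2)&=(1+e^{2\pi b^{\pm1}z})\,\Phi_b(z+\mathrm ib^{\pm1}/2),\\ \Phi_b(z)\Phi_b(-z)&=e^{\mathrm i\pi z^2+\mathrm i\pi(b^2+b^{-2})/12}.\end{aligned}\tag{14}$$
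Raising the contour and using (14) shows that $\Phi_b(z)\to1$ exponentially as $\Re z\to-\infty$ in any horizontal strip. Its use for difference operators with exponential potentials goes back to Kashaev; see [14].

# Supplementary Information

## Logarithmic coordinates

Throughout, $\ln n\le K\le n^{1/2-\epsilon}$. We use the coordinate $u=\ln(t/\sqrt n)$, and identify a function $f$ with the measure $f\,du$. Let $h(s)=e^{s/2}F(e^s)$, and define
$$(Jf)(i)=t_i^{-1/2}f(u_i),\qquad J^*y=\sum_it_i^{-1/2}y(i)\,\delta_{u_i},\qquad T\nu(u)=\int h(u+u')\,d\nu(u').$$
Then $P=\sqrt n\,JTJ^*$. The function $h$ is entire, and $|h(s)|\le2e^{-|\Re s|/2}$ for $|\Im s|\le\pi\alpha/2$. By (3),
$$Te^{\mathrm ipu}=\Lambda(p)e^{-\mathrm ipu},\qquad\tfrac12-\tfrac1\alpha<\Im p<\tfrac12.\tag{S1}$$

Partition the $u$-axis into *cells* $I$ of length between 1 and 2, closed on the right. Include among the endpoints those corresponding to $t=KR$, $n/(KR^2)$, $n/(KR)$ and $n$. Only $O(\ln n)$ cells contain nodes. Let $u_I$ be the midpoint of $I$ and $t_I=\sqrt ne^{u_I}$. Put $\tau_I=\min(\max(t_I,1),\sqrt n)$ if $t_I<n$, and $\tau_I=1$ otherwise.

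Write $\|f\|_I$ for the $C^1(I)$ norm. For a measure $\nu$, let $[\nu]_I=\sup\{|\int_If\,d\nu|:\|f\|_I\le1\}$. For a vector $y$, let $[y]_I=[J^*y]_I$. Integration by parts and (12) give $\|J\mathbf 1_I\|\lesssim1$ and
$$[J^*Jf-f]_I\lesssim\tau_I^{-1/3}\|f\|_I,\tag{S2}$$
$$[y]_I\le|\langle J\mathbf 1_I,y\rangle|+\int_I|\langle J\mathbf 1_{I\cap(-\infty,s]},y\rangle|\,ds.\tag{S3}$$

## Bounds on the noise

Let $\mathcal R=\mathcal C\cup\mathcal O$, $X=H_{\mathcal{RH}}$ and $B=H_{\mathcal{RR}}$. Let $X_i$ be the columns of $X$, and write $D$ also for $\operatorname{diag}(D(t_i))$.

**Lemma 1.** *Given weights satisfying (12), the following hold with probability $1-O(n^{-10})$.*

1. *$|H_{ij}|\le e^{-R}$ for distinct $i\in\mathcal H$ and $j\in\mathcal H\cup\mathcal C$.*
2. *$\|B\|\prec\sqrt{n/(KR)}$, $\ \|X^TX-D\|\prec\sqrt n$ and $\|BX\|\prec\sqrt n$.*
3. *For $i,j\in\mathcal H$, we have $|(X^TX-D)_{ij}|\prec\sqrt{n/t_j}$, $\ |(X^TBX)_{ij}|\prec n/\sqrt{t_it_j}$ and $[X_i]_I\prec1$.*
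4. *$\|HJ\mathbf 1_{I'}\|\lesssim\sqrt{n/\tau_I}$ for every interval $I'$ inside a cell $I$.*

*Proof.* The diagonal of $H$ has norm at most one and affects none of the bounds. In part 1 we have $t_it_j\le n/R$, so each edge is absent with probability at most $e^{-R}$.

Part 2 is three applications of matrix Bernstein. For $B$, the variance parameter is $\max_i\sum_jV_{ij}\lesssim n/(KR)$. Next, $X^TX$ is a sum over the independent rows of $X$, each of squared norm at most $|\mathcal H|\le\sqrt n$. The sum of the second moments of these terms is diagonal, with entries
$$\lesssim\sum_jV_{ij}(1+n/t_j)\prec n.$$
Finally, scalar Bernstein shows that the $j$-th column of $B$ has squared norm $\prec n/t_j$. Conditionally on $B$, expand $BX$ in the entries of $X$. The two variance parameters are $\prec\sum_jn/t_j\prec n$ and $\le|\mathcal H|\,\|B\|^2\prec n$.

The first bound of part 3 is scalar Bernstein. Hoeffding's inequality in $B$, given $X$, gives $|X_i^TBX_j|\prec\|X_i\|\|X_j\|$, which is the second. The third follows from Hoeffding's inequality and (S3).

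In part 4, the expected squared norm is $\lesssim n/t_I$. Talagrand's inequality bounds the deviation by $\ln n\le\sqrt{n/\tau_I}$, and there are at most $n^2$ vectors to consider. ∎

## Counting the eigenvalues

*Proof of Theorem 1.* We count singular values. The right side of (6) is $\gtrsim\mu+\ln n$, and it changes by a factor $1+o(1)$ when $\lambda$ does. We may therefore modify $A$ by matrices of norm $o(\lambda)$ or of rank $o(\mu+\ln n)$. Take for $K$ the least power of two above $\max(\mu,\ln^3n)$. Lemma 1 holds for all these $K$ simultaneously.

Let $\hat X$ retain only the blocks $H_{\mathcal{OH}}$ and $H_{\mathcal{HO}}$ of $H$. Lemma 1, (11) and (12) give $\|H-\hat X\|=o(\sqrt{n/K})$ and
$$\#\{\text{singular values of }\hat X\text{ above }\lambda\}=2\mu+o(\mu+\ln n).\tag{S4}$$
Since $h$ is bounded in a strip, on each cell $u\mapsto h(u+u_j)$ is within $K^{-4}$ of a polynomial of degree $O(\ln K)$. Also $\sum_j1/t_j\lesssim\ln n$. Hence:

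> **(LR)** The rows of $P$ in any $N$ cells form a matrix within $\sqrt n/K^2$ of one of rank $O(N\ln K)$.

If $\mu\ge\ln^3n$, then (LR) removes $P$ entirely and (S4) proves (6).

Otherwise $K\asymp\ln^3n$. We count the waves by periodization, obtaining a logarithmic law of the type known for Hankel matrices [15]. Let $U'=\ln(\sqrt n/(KR^2))$. By (LR) we may restrict $P$ to the nodes with $|u_i|\le U'$, at a rank cost $O(\ln R\ln K)=o(\ln n)$. The restriction and $\hat X$ act on disjoint coordinates.

Now replace $h$ by
$$\sum_{l\in\mathbb Z}h(s+2U'l)=\frac1{2U'}\sum_{l\in\mathbb Z}\Lambda(\pi l/U')\,e^{-\mathrm i\pi ls/U'}.$$
In the rows with $|u_i|\le U'-\ln R$, this changes the matrix by $O_\prec(\sqrt{n/R})$. The other rows are negligible by the argument for (LR). The terms with $|l|>\ln^2n$ are negligible by the decay of $\Lambda$.

By (S2), the remaining vectors $(2U')^{-1/2}Je^{-\mathrm i\pi lu/U'}$, restricted to $|u_i|\le U'$, have Gram matrix $1+O_\prec(R^{-1/3})$. So the singular values are $\sqrt n\,|\Lambda(\pi l/U')|+o(\lambda)$. The number above $\lambda$ is $(1+o(1))\,2U'\Omega/\pi$, and $2U'\sim\ln n$. ∎

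### Reduction of the index ranges

Fix a small $\epsilon'>0$, and discard the indices with $k\le\epsilon'K$ or $|k-k_*|\le\epsilon'K$. They form a fraction $O(\epsilon')$ of each range in Theorems 2–4, and we let $\epsilon'\to0$ at the end.

Invert (6), using $\Omega\sim\ln\mu/(\pi\alpha)$. With probability tending to one, all remaining $k\le K$ satisfy $\mu\lesssim K$, $\Omega\gtrsim1$ and, for some $c>0$,
$$\begin{aligned}&K\lesssim k_*,\quad\mu\le(\ln n)^{1-c}&&\text{if }k<k_*,\\&2\mu=k-k_*+o(K)\asymp K&&\text{if }k>k_*.\end{aligned}\tag{S5}$$
We treat these two sets of indices separately. We may assume that the one under consideration has $\asymp K$ elements. We write $(\lambda,v)$ for $(\lambda_k,v_k)$.

## The smooth part of an eigenvector

For a unit vector $v$, put
$$z_I=K^{-1/2}+[v]_I+\sqrt{\tau_I/n}\,[Hv]_I+\|TJ^*v\|_I,\qquad Z=\sup_Iz_I.$$
We have $\|TJ^*v\|_I\lesssim\sum_{I'}e^{-|u_I+u_{I'}|/2}[v]_{I'}$. Bessel's inequality, (S3) and Lemma 1(4) therefore give
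$$\sum_{k=1}^n\big(z_I(v_k)-K^{-1/2}\big)^2\lesssim1,\qquad\sum_{k=1}^n\big(Z(v_k)-K^{-1/2}\big)^2\lesssim\ln n.\tag{S6}$$
Thus $Z\lesssim1$ always. For the random index $k$, we have $Z\le K^{-1/2}\ln n$ with probability tending to one, and for deterministic $\gamma_I\ge0$,
$$\sum_I\gamma_Iz_I=O_P\Big(K^{-1/2}\sum_I\gamma_I\Big).\tag{S7}$$

For an eigenpair, define
$$g=E^{-1}TJ^*v,\qquad\nu=J^*v-g.$$
The eigenvalue equation reads $v=Jg+Hv/\lambda$.

**Lemma 2.** *If $\mu\lesssim K$, then for every cell*
$$\|g\|_I\lesssim\ln^{10}K\,\big(1+\sqrt{K/\tau_I}\big)z_I,\qquad[\nu]_I\lesssim\ln^{10}K\,\big(\sqrt{K/\tau_I}+\tau_I^{-1/3}\big)z_I.$$

*Proof.* By definition, $\|g\|_I\lesssim\sqrt K\,z_I$ and
$$[v-Jg]_I\lesssim\sqrt{K/\tau_I}\;z_I.\tag{S8}$$
The former proves the first claim when $\tau_I\le\ln^{20}K$.

Otherwise, note that $g$ is analytic and $O(\sqrt K)$ in a fixed strip, by Cauchy–Schwarz. So it is within $K^{-2}$, in $C^1(I)$, of a real polynomial $g_0$ of degree $N\lesssim\ln K$. The Markov and Nikolskii inequalities give $\|g_0\|_I\lesssim N^3\|g_0\|_{L^2(I)}$. By (S2),
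$$N^{-6}\|g_0\|_I^2\lesssim\|g_0\|_I\,[Jg_0]_I+\tau_I^{-1/3}\|g_0\|_I^2.$$
Absorbing the last term gives $\|g\|_I\lesssim N^6([Jg]_I+K^{-2})$, and (S8) yields the first claim. The second follows from the first, (S2) and (S8). ∎

Put $U=\ln(\sqrt n/(KR))$. The core lies in $[-U,U]$.

**Lemma 3.** *If $\mu\lesssim K$ and $\Omega\gtrsim1$, there is a real amplitude $a$ such that*
$$|g(u)-a\cos(\Omega u-\vartheta)|\prec R^{-1/3}Z\qquad(|u|\le U).$$

*Proof.* We first locate the zeros of the entire function $\Delta=E^2/M-1$. The product formula for $\Gamma$ gives
$$\frac{M(0)}{M(p)}=\prod_{j\ge0}\Big(1+\frac{p^2}{\beta_j^2}\Big),\qquad\beta_j=\frac j\alpha-\frac12.$$
For $s>0$ and $0<y\le\frac12$, it follows that
$$\arg\frac1{M(s+\mathrm iy)}=\sum_{j\ge0}\int_{\beta_j-y}^{\beta_j+y}\frac{s\,dx}{s^2+x^2}\in(0,\pi),$$
because the intervals are disjoint. For $y=\frac12$, the sum is bounded below uniformly in $s$, because the intervals include $[-1,0]$ and have positive density. On the imaginary segment $|p|\le\frac12$ we have $0\le1/M\le1/M(0)$.

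By symmetry, the only zeros of $\Delta$ in $|\Im p|\le\frac12$ are the simple zeros $\pm\Omega$. On the two boundary lines, $|\Delta|\gtrsim1+E^2/|M|$.

Let $\hat\nu(p)=\int e^{\mathrm ipu}d\nu$. By (S1), $E\hat g(p)=\Lambda(p)(\hat g(-p)+\hat\nu(-p))$. Eliminating $\hat g(-p)$ gives
$$\Delta(p)\,\hat g(p)=\hat\nu(p)+\frac{E}{\Lambda(-p)}\,\hat\nu(-p).$$
Let $L(p)=-\mathrm ip\cos\vartheta-\Omega\sin\vartheta$. Fourier inversion yields
$$g''(u)+\Omega^2g(u)=\int\big(h_1(u-u')+h_2(u+u')\big)\,d\nu(u'),$$
$$g'(0)\cos\vartheta-\Omega g(0)\sin\vartheta=\int h_3(-u')\,d\nu(u'),$$
where
$$\hat h_1=\frac{\Omega^2-p^2}{\Delta},\qquad\hat h_2=\frac{E\,(\Omega^2-p^2)}{\Lambda(-p)\,\Delta},\qquad\hat h_3=\frac{L(p)+L(-p)E/\Lambda(p)}{\Delta}.$$
The last numerator vanishes at $\pm\Omega$ by (4), so all three functions are analytic in the closed strip. On its boundary, Stirling's formula bounds them by
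$$C(1+\Omega+|p|)^C\min\big(1,|E|^{-1}e^{-\pi\alpha|\Re p|/2}\big).$$
Shifting contours gives $|h_j(u)|+|h_j'(u)|\prec e^{-|u|/2}$.

Let $s_I=\sqrt ne^{-|u_I|}$, so that $\tau_I\gtrsim\max(1,s_I)$. By Lemma 2, for $|u|\le U$ both integrals above are
$$\prec Z\sum_I\min\Big(1,\sqrt{\frac{s_I}{KR}}\Big)\big(\sqrt{K/\tau_I}+\tau_I^{-1/3}\big)\prec R^{-1/3}Z.$$
The second integral is the Wronskian of $g$ and $\cos(\Omega u-\vartheta)$ at $0$. Variation of constants completes the proof. ∎

## The equation on the hubs

Let $\varrho=\operatorname{diag}(\min(1,\sqrt{t_i/K}))$ and $\eta=R^{-1/2}Z+K/\sqrt n$. Lemma 2 gives $\|\varrho Jg\|\prec Z$.

When $\mu\asymp K$, choose a bounded number of consecutive cells, independently of $k$, that cover $\mu/3\le t\le3\mu$. Let $\mathcal H_0$ be the set of their nodes, and put $v^\circ=v_{\mathcal H_0}$.

**Lemma 4.** *If $\mu\lesssim K$, then*
$$v_{\mathcal R}=(Jg)_{\mathcal R}+Xv_{\mathcal H}/\lambda+e,\qquad\|e\|\prec\eta,\tag{S9}$$
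$$\big\|\varrho\big((1-D/\lambda^2)v-Jg\big)_{\mathcal H}\big\|\prec\eta.\tag{S10}$$
*If $\mu\asymp K$, then $\|v_{\mathcal H}-v^\circ\|\prec Z+\eta$. If in addition $\|\varrho Jg\|=o(1)$, then*
$$v=v^\circ+Xv^\circ/\lambda+o(1),\qquad\|v^\circ\|^2=\tfrac12+o(1).\tag{S11}$$

*Proof.* The identity in (S9) holds with $e=Bv_{\mathcal R}/\lambda$. Substitute that identity into this formula, apply Lemma 1(2), and absorb $Be/\lambda$. This bounds $\|e\|$.

The hub rows of the eigenvalue equation now read
$$\big((1-D/\lambda^2)v-Jg\big)_{\mathcal H}=\frac{H_{\mathcal{HH}}v_{\mathcal H}}\lambda+\frac{X^T(Jg)_{\mathcal R}}\lambda+\frac{(X^TX-D)v_{\mathcal H}}{\lambda^2}+\frac{X^Te}\lambda.\tag{S12}$$
Lemmas 1 and 2 give $\|H_{\mathcal{HH}}\|\le2$, $\ |X_i^T(Jg)_{\mathcal R}|\prec Z$ and $\|X\varrho\|\lesssim\sqrt{n/K}$. Together with Lemma 1(2), these prove (S10).

On $\mathcal H\setminus\mathcal H_0$ we have $\varrho\,|1-D/\lambda^2|\gtrsim\varrho^{-1}$. Hence
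$$\|\varrho^{-1}(v_{\mathcal H}-v^\circ)\|+\|(1-D/\lambda^2)v^\circ\|\lesssim\|\varrho Jg\|+O_\prec(\eta).$$
This bounds $v_{\mathcal H}-v^\circ$. If the right side is $o(1)$, then $X(v_{\mathcal H}-v^\circ)/\lambda=o(1)$ and $\|Xv^\circ/\lambda\|^2=\|v^\circ\|^2+o(1)$. Now (S11) follows from (S9). ∎

Lemma 3, (S9) and Lemma 1(1) give the first of the following bounds, and (S2) gives the second:
$$\|(v-aw_\lambda)_{\mathcal C}\|\prec R^{-1/3}Z+K/\sqrt n,\qquad\|(w_\lambda)_{\mathcal C}\|^2\asymp\ln n.\tag{S13}$$

*Proof of Theorem 3(a), and of Theorem 2 for $k<k_*$.* By (LR), the rows of $A$ outside $\mathcal C$ are within $o(|\lambda|)$ of $\hat X$ plus a matrix of rank $o(\ln n)$. As in (S4), $\hat X$ has $o(\ln n)$ singular values above $\sqrt n(\ln n)^{-1/2+c/4}$. This level is $o(|\lambda|)$ by (S5).

So there is a projection $\Pi$ of rank $o(\ln n)$, independent of $k$, such that $\|(1-\Pi)\mathbf 1_{\mathcal C^c}A\|=o(|\lambda|)$. Applying this to $v$ gives $\|v_{\mathcal C^c}\|\le\|\Pi v_{\mathcal C^c}\|+o(1)$, which is $o_P(1)$ by Bessel's inequality.

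The squared norm of $w_\lambda$ outside $\mathcal C$ is $O(\ln(KR))=o(\ln n)$. Both claims now follow from (S13). ∎

## The connection formula

In this section and the next, $k>k_*$ and $K\le n^{1/3-\epsilon}$. Thus $m\asymp K$, $\ \Omega\asymp\ln K$ and $K\gg\ln n$. Moreover $O_\prec(\eta)=o_P(K^{-1/2})$. Put
$$u_m=\ln(m/\sqrt n),\qquad\xi=u-u_m,\qquad Q=\ln^{20}K,\qquad\zeta=me^{-\mathrm i/Q}.$$

Take $b^2=\alpha/2$ and define $\Phi(q)=1/\Phi_b(-c_b-bq)$. Its only singularity in $\Im q<1$ is a simple pole at $0$, with residue $r$. By (14),
$$\Phi(q-\mathrm i)=(1-e^{-\pi\alpha q})\,\Phi(q),\qquad\Phi(-\mathrm i)=\pi\alpha r.\tag{S14}$$
In horizontal strips, $\Phi\to1$ exponentially as $\Re q\to+\infty$, while
$$|\Phi(q)|\asymp e^{-\pi|\Re q|(1+\alpha/2+\alpha\Im q)}\qquad(\Re q\to-\infty).\tag{S15}$$

Let $z_0=\mathrm i(b-b^{-1})/2$, so that $\Phi(-\mathrm i)=1/\Phi_b(z_0)$. The two shift equations in (14), evaluated at the pole $c_b$, give $\Phi_b(-z_0)=b^2\Phi_b(z_0)$. The last identity in (14) then yields
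$$\big(\mathrm i\,\Phi(-\mathrm i)\big)^2=\tfrac\alpha2\,e^{\mathrm i\theta_\alpha}.\tag{S16}$$

**Lemma 5.** *We have $a=O_P(K^{-1/2})$, and*
$$\Sigma:=\sum_{i\in\mathcal H_0}\frac{m-\zeta}{t_i-\zeta}\,v(i)=\mathrm i\pi\,\Phi(-\mathrm i)\,\sqrt m\;a\,e^{\mathrm i(\vartheta-\Omega u_m)}+o_P(1).\tag{S17}$$

*Proof.* Write $\approx$ for equality up to $o_P(K^{-1/2})$. By (S7), a term $\sum_I\gamma_Iz_I$ is negligible whenever $\sum_I\gamma_I\to0$.

*Step 1: a test function.* Integrating along $\Im q=-1/4$, let $f=f_1-f_2$, where
$$f_1=e^{\mathrm i\Omega\xi}\int\Phi(q)\,e^{-q/Q+\mathrm iq\xi}\,dq,\qquad f_2=e^{\mathrm i\Omega\xi}\int\frac rq\,e^{-q^2+\mathrm iqu}\,dq.$$
The residues at $q=0$ cancel in $f$. Moving the contours to $\Im q=-3/2$ or $1/2$, as (S15) permits, gives
$$\|f\|_I\lesssim\ln^CK\,\min\big(1,(t_I/K)^{3/2},(\sqrt n/t_I)^{1/2}\big).$$

Let $\tilde f=Tf/E$. By (S1), $\tilde f(-u)$ is given by the same integrals with the extra factor $\Lambda(\Omega+q)/E$. Fix $\kappa$ with $\frac12<\kappa<\min(1,\frac1\alpha-\frac12)$. The lines $\Im q=-\kappa$ and $\Im q=2/5$ give
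$$\|\tilde f\|_I\lesssim\ln^CK\,\min\big(1,(n/(Kt_I))^{\kappa},(t_I/\sqrt n)^{2/5}\big).$$

*Step 2: testing the eigenvalue equation.* We claim that
$$\begin{aligned}\langle J[(1-e^{-\xi})f],v\rangle&\approx\langle Jf,Jg\rangle\approx\int fg\\&=\langle J\tilde f,v\rangle\approx\int\tilde fg=\langle J[E^{-2}T^2f],v\rangle.\end{aligned}\tag{S18}$$
The two equalities follow from the definition of $g$ and the symmetry of $T$.

For the first approximation on $\mathcal H$, use (S10) and $\|\varrho^{-1}Jf\|\prec1$. By (11), $\|D/\lambda^2-e^{-\xi}\|_I\lesssim(K/t_I)(t_I^{-\delta}+K^{-\delta})$. So replacing $D/\lambda^2$ by $e^{-\xi}$ costs $\sum\gamma_I\lesssim K^{-\delta}\ln^CK$. On $\mathcal R$, use (S8) and $e^{-\xi}\lesssim1/R$.

For the second approximation, (S2) and Lemma 2 give
$$\sum\gamma_I\lesssim\big(K^{-1/3}+K^{1/2}n^{-1/4}\big)\ln^CK.$$
The error in the third is $\int\tilde f\,d\nu$, for which Lemma 2 gives
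$$\sum\gamma_I\lesssim\big(K^{1/2-\kappa}+n^{-1/30}\ln n\big)\ln^CK.$$
Both tend to zero, which proves (S18).

*Step 3: the residual.* Let $G(q)=M(\Omega+q)/E^2$. By (S14) and a contour shift, inserting the factor $1-e^{-\pi\alpha q}$ in the integral for $f_1$ produces $e^{-\xi-\mathrm i/Q}f_1$. Therefore
$$(1-e^{-\xi}-E^{-2}T^2)f=f_0+f_3-f_4+e^{-\xi}f_2,$$
where
$$\begin{aligned}f_0&=(e^{-\mathrm i/Q}-1)\,e^{-\xi}f_1,\\ f_3&=e^{\mathrm i\Omega\xi}\int\big(e^{-\pi\alpha q}-G(q)\big)\Phi(q)\,e^{-q/Q+\mathrm iq\xi}\,dq,\\ f_4&=r\,e^{\mathrm i\Omega\xi}\int\frac{1-G(q)}q\,e^{-q^2+\mathrm iqu}\,dq.\end{aligned}$$
The term $e^{-\xi}f_2$ is negligible, since $\|e^{-\xi}f_2\|_I\prec Kn^{-1/2}e^{-|u_I|}$.

Since $G(0)=1$, the last two integrands are analytic in $|\Im q|\le1/4$. In that strip, Stirling's formula gives $G(q)\to e^{-\pi\alpha q}$ locally uniformly, and $|G(q)|\lesssim(1+|q|)^2e^{-\pi\alpha\Re q}$. Dominated convergence on the boundary lines, with (S15), gives
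$$\|e^{-\mathrm i\Omega u}f_3\|_I=o(1)\,e^{-|u_I-u_m|/4},\qquad\|e^{-\mathrm i\Omega u}f_4\|_I\lesssim e^{-|u_I|/4}.$$

Across the range of $k$, $u_m$ varies by $O(1)$, and $\Omega$ stays within $O(1)$ of a deterministic $\Omega_0$. The vectors $(e^{\mathrm i\Omega_0u_i}v_k(i))_i$ are orthonormal, so their norms $[\,\cdot\,]_I$ also satisfy Bessel's bound. It follows that $\langle Jf_3,v\rangle\approx0$. By (S18),
$$\langle Jf_0,v\rangle\approx\langle Jf_4,v\rangle=O_P(K^{-1/2}).\tag{S19}$$

*Step 4: the core side.* The function $f_4$ decays exponentially away from $u=0$. By Lemmas 2 and 3, we may replace $J^*v$ by $a\cos(\Omega u-\vartheta)$ on $[-U,U]$ and discard the rest. Since $G(-2\Omega)=1$,
$$\int f_4\cos(\Omega u-\vartheta)\,du=-\pi r\,G'(0)\,e^{\mathrm i(\vartheta-\Omega u_m)}.$$
As $G'(0)\to-\pi\alpha$, we obtain
$$\langle Jf_4,v\rangle\approx(1+o(1))\,\pi\Phi(-\mathrm i)\,a\,e^{\mathrm i(\vartheta-\Omega u_m)}.$$
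In particular $a=O_P(K^{-1/2})$.

*Step 5: the hub side.* Write $f_1=e^{\mathrm i\Omega\xi}\chi(\xi+\mathrm i/Q)$, where $\chi(\xi)=\int\Phi(q)e^{\mathrm iq\xi}dq$. On each of the lines $\Im q=-3/2$ and $\Im q=1/2$, the difference $\Phi-\mathbf 1_{\Re q>0}$ decays exponentially. So $\chi$ extends to a strip around the real axis, with the single pole $\mathrm i/\xi$. Away from that pole, it is $O(\min(1,e^{3\Re\xi/2}))$.

Compare $f_0$ with
$$f_*=\frac1{\mathrm i}\sqrt{\frac tm}\;\frac{m-\zeta}{t-\zeta}.$$
Both have a simple pole at $\xi=-\mathrm i/Q$, and the ratio of the residues is $\gamma=e^{(\Omega+\mathrm i/2)/Q}=1+o(1)$. Both also carry a factor $O(1/Q)$. Hence
$$\|f_0-\gamma f_*\|_I\lesssim(\Omega^2/Q)\,e^{-|u_I-u_m|/2}.$$
The same bound holds for $f_*$ outside the cells of $\mathcal H_0$. Thus $\langle Jf_0,v\rangle\approx\gamma\Sigma/(\mathrm i\sqrt m)$. With (S19) and Step 4, this proves (S17). ∎

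## The localized phase

*Proof of Theorem 3(b), and of Theorem 2 for $k>k_*$ and $K\le n^{1/3-\epsilon}$.*

*Mass.* By Lemmas 3 and 5, $\|(Jg)_{\mathcal C}\|^2=O_P(\ln n/K)$. By Lemma 2 and (S6), the other cells contribute $O_P(\ln^{20}K\,\ln(KR)/K)$ to $\|\varrho Jg\|^2$. Both tend to zero, so (S11) holds in probability.

*Entries on the hubs.* With probability tending to one, $Z+\eta\prec K^{-1/2}$, and $\|g\|_I\le K^{-1/2}\ln^{11}K$ on the cells of $\mathcal H_0$. Put
$$d_i=t_i-m,\qquad\|v\|_*=\sum_{j\in\mathcal H}\sqrt{K/t_j}\,|v(j)|.$$
For $i\in\mathcal H_0$, the $i$-th entry of the right side of (S12) is $\prec(1+\|v\|_*)/|\lambda|$. For the first three terms, this follows from Lemma 1(1) and 1(3). For the fourth, apply Lemma 1(2) and 1(3) to
$$X_i^Te=\lambda^{-1}(BX_i)^T\big((Jg)_{\mathcal R}+e\big)+\lambda^{-2}(X^TBXv_{\mathcal H})(i).$$

By (11), $1-D(t_i)/\lambda^2=(d_i/t_i)(1+O(K^{-\delta}))$. Also $K/|\lambda|\lesssim n^{-3\epsilon/2}$. Hence $|d_iv(i)|\prec1+n^{-\epsilon}\|v\|_*$.

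Sum the resulting bound on $|v(i)|$ over $\mathcal H_0$, using (12), and using $|v(i)|\le1$ when $|d_i|\le1$. The other hubs contribute $\prec\sqrt K\,\|v_{\mathcal H}-v^\circ\|\prec1$ to $\|v\|_*$. We get $\|v\|_*\prec1+n^{-\epsilon}\|v\|_*$, and so $\|v\|_*\prec1$. With $g_*=\sqrt m\,g(u_m)=O(\ln^{11}K)$, we conclude that
$$d_i\,v(i)=g_*+O\big((|d_i|/K+K^{-\delta})\ln^{11}K\big),\qquad i\in\mathcal H_0.\tag{S20}$$

*Evaluation of $\Sigma$.* For $|d_i|\le1$, the coefficient of $v(i)$ in $\Sigma$ is $1+O(Q/K)$. For $|d_i|>1$, insert (S20) and use
$$\frac{m-\zeta}{(t_i-\zeta)\,d_i}=\frac1{d_i}-\frac1{t_i-\zeta}.$$
The errors total $O((Q^{-1}+K^{-\delta})\ln^{13}K)=o(1)$, including that of extending this sum to all nodes. By (12),
$$\sum_i\frac1{t_i-\zeta}=\ln\frac{n-m}m-\mathrm i\pi+O(1/Q).$$
Therefore
$$\Sigma=\sum_{|d_i|\le1}v(i)+g_*\Big(\sum_{|d_i|>1}\frac1{d_i}-\ln\frac{n-m}m+\mathrm i\pi\Big)+o(1).\tag{S21}$$
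Taking imaginary parts and using Lemma 5 gives $g_*=O_P(1)$.

*Localization.* Since $\sum_kv_k(i)^2=1$, (13) shows that the expected mass of $v^\circ$ on hubs with $\Xi_i>L$ tends to zero as $L\to\infty$. The other hubs are $L^{-1/2}$-separated. By (S20), those among them with $|d_i|>L$ carry mass $O((1+g_*^2)L^{-1/2})+o(1)$. So for large $L$, with probability close to one, mass at least $1/4$ lies on $O(L^{3/2})$ hubs.

Let $i_0\in\mathcal H_0$ maximize $|v(i)|$. We have shown that $1/|v(i_0)|=O_P(1)$. The same mass bound then gives $\Xi_{i_0}=O_P(1)$, and (S20) gives $d_{i_0}=O_P(1)$.

Maximality and (S20) imply $|d_j|\ge|d_{i_0}|-o_P(1)$ for all $j$. So $|d_j|\ge|t_j-t_{i_0}|/3$ for all $j$, with probability tending to one. Consequently
$$\sum_{j\ne i_0}d_j^{-2}=O_P(1),\qquad S_{i_0}(m)=O_P(1).\tag{S22}$$
By (S20) and (S22), $v^\circ$ is within $o_P(1)$ of the vector $(v(i_0)\,d_{i_0}/d_j)_j$. With (S11), this gives the formula for $v_k$ in Theorem 3(b).

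*The amplitude does not vanish.* By (S20) and (S22), equation (S21) becomes
$$\Sigma=v(i_0)\Big[1+d_{i_0}\big(S_{i_0}(m)+\mathrm i\pi\big)\Big]+o_P(1).\tag{S23}$$
As $d_{i_0}$ is real, the bracket has modulus at least $\pi/|S_{i_0}(m)+\mathrm i\pi|$. So $1/|\Sigma|=O_P(1)$, and Lemma 5 shows that $\sqrt K\,|a|$ and its reciprocal are $O_P(1)$.

The error in (S13) is $o_P(K^{-1/2})$. This proves that $\operatorname{cor}(v,w_\lambda)\to1$, and it gives the stated size of $\|v_{\mathcal C}\|^2$. ∎

*Proof of Theorem 4.* By (9), the bracket in (S23) is a real multiple of $e^{-\mathrm i\Theta(m)}$. Compute $\Sigma/\bar\Sigma$ once from (S23) and once from (S16)–(S17). This gives
$$e^{-2\mathrm i\Theta(m)}=e^{\mathrm i\theta_\alpha}\,e^{2\mathrm i\vartheta}\,(n/m^2)^{\mathrm i\Omega}+o_P(1).$$
By (4), this is (10).

The increments $m_{k+1}-m_k$ are nonnegative and sum to $O(K)$, so they are $O_P(1)$. The phase of $\sigma(\Omega)m^{-2\mathrm i\Omega}$ has derivative $O(\ln n/K)=o(1)$ in $m$. Put $\Delta_k=\Theta(m_{k+1})-\Theta(m_k)\ge0$. Applying (10) at $k$ and $k+1$ gives
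$$e^{2\mathrm i\Delta_k}=\operatorname{sgn}(\lambda_k\lambda_{k+1})+o_P(1).\tag{S24}$$
So $\Delta_k$ is within $o_P(1)$ of a multiple of $\pi/2$.

The multiple zero has vanishing probability. Indeed, (S22) bounds $\Theta'=\pi S'/(S^2+\pi^2)$ from below, in probability, on a neighbourhood of $m_k$. On the event that the multiple is zero, we would therefore have $m_{k+1}-m_k=o_P(1)$, and hence $y_{k+1}=\pm y_k+o_P(1)$. The two eigenvalues would have the same sign by (S24). Theorem 3(b) would then give $v_{k+1}=\pm v_k+o_P(1)$, contradicting orthogonality.

Thus $\Delta_k\ge\pi/2-o_P(1)$. By (S5) and (12), the average of $\Delta_k$ over the range is $\pi/2+o(1)$. Hence $\Delta_k\to\pi/2$ in probability, and (S24) gives the alternation of signs. ∎

## Beyond the mobility edge

Now let $n^{1/3+\epsilon}\le K\le n^{1/2-\epsilon}$. With probability tending to one, $Z\prec K^{-1/2}\le n^{-\epsilon}K/\sqrt n$, and so (S11) holds.

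Let $\mathcal N=\{n/K\le t_j\le2n/K\}$. For $i\in\mathcal H_0$ and $j\in\mathcal N$, we have $V_{ij}\asymp1$. The proof of Lemma 1(2), with the rows restricted to $\mathcal N$, gives with probability $1-O(n^{-10})$
$$\|H_{\mathcal{NH}_0}\,y\|^2\gtrsim(n/K)\,\|y\|^2\qquad\text{for all }y.\tag{S25}$$

*Proof of Theorem 3(c).* Outside $\mathcal H_0$, Lemma 4 gives
$$|v(i)|\prec Z+\eta+\sqrt{|\mathcal H|}/|\lambda|\prec\sqrt R\,K/\sqrt n.$$
On $\mathcal H_0$, we use the minor argument of [16]. Cover the relevant eigenvalues by $O(K/R^4)$ deterministic intervals of length $\ell=R^4\sqrt{n/K^3}$. Call an interval *rich* if it contains at least $R^3$ eigenvalues. The other intervals contain $O(K/R)$ eigenvalues in total, so we may assume that $\lambda$ lies in a rich interval.

Delete a node $i\in\mathcal H_0$. This preserves (12) up to the constant. By a union bound, Lemmas 1, 2 and 4 and the bounds (S6) and (S25) hold for all these minors $A^{(i)}$.

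By interlacing, $A^{(i)}$ has at least $R^3-1$ eigenvalues in the rich interval. By (S6), all but $O(R^2\ln n)$ of their eigenvectors have $Z\le1/R$. By (S11) and (S25), each such eigenvector has mass $\gtrsim1$ on $\mathcal N$. The spectral projection $\Pi$ of $A^{(i)}$ on the interval therefore satisfies
$$\sum_jV_{ij}\Pi_{jj}\gtrsim R^3.$$

The deleted column $A_i$ is independent of the minor, and $\mathbb E[\|\Pi A_i\|^2\mid A^{(i)}]\ge\sum_jV_{ij}\Pi_{jj}$. Apply Talagrand's inequality to every node and every interval. With probability tending to one, $\|\Pi A_i\|\ge1$ for all $i\in\mathcal H_0$ and all rich intervals.

Let $v'$ be $v$ without its $i$-th entry. Applying $\Pi$ to $(A^{(i)}-\lambda)v'=-v(i)A_i$ gives $|v(i)|\le\ell$. ∎

*Proof of Theorem 2 for $K\ge n^{1/3+\epsilon}$.* By the definition of $Z$, we have $|\langle v_{\mathcal C},(w_\lambda)_{\mathcal C}\rangle|\prec K^{-1/2}$. It suffices to show that, with probability tending to one,
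$$\|v_{\mathcal C}\|\ge n^{-o(1)}K/\sqrt n,\tag{S26}$$
for then $\operatorname{cor}(v,w_\lambda)\le n^{o(1)}\sqrt{n/K^3}\to0$.

Let $\mathcal D=\{KR<t_l\le2KR\}\subset\mathcal C$, and put
$$Y=H_{\mathcal{DO}}H_{\mathcal{OH}_0},\qquad s^2=R^{-1/\alpha}n/K.$$
Each $Y_{li}$ is a sum of independent, centred, bounded variables. Its variance is at most $\sum_j(n/(t_lt_j))^{1/\alpha}V_{ij}\lesssim s^2$, so $\mathbb EY_{li}^4\lesssim s^4$. The rows of $Y$ are independent given $X$. Hence, in Hilbert–Schmidt norm,
$$\mathbb E\,\big\|Y^TY-\mathbb E[Y^TY\mid X]\big\|_{\mathrm{HS}}^2\lesssim K^3Rs^4.$$

On $\mathcal D\times\mathcal N$ we have $V_{lj}\asymp R^{-1/\alpha}$. So (S25) shows that all eigenvalues of $\mathbb E[Y^TY\mid X]$ are at least $cKRs^2=n^{1-o(1)}$. It follows that only $O_P(K/R)$ eigenvalues of $Y^TY$ are below half of this value. By Bessel's inequality, $v^\circ$ has mass $o_P(1)$ on their span. With (S11), this gives
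$$\|Yv^\circ\|\ge n^{1/2-o(1)}.\tag{S27}$$

The row sums of $V_{ij}$ within $\mathcal O$ are $\lesssim KR^2(K^2R^4/n)^{1/\alpha-1}$. Matrix Bernstein therefore gives $\|H_{\mathcal{OO}}\|/|\lambda|\le n^{-c}K/\sqrt n$ for some $c>0$. Put $\eta'=\|v_{\mathcal C}\|+n^{-c}K/\sqrt n$, decreasing $c$ if necessary. Since $\|B\|\le|\lambda|$ and $\|(Jg)_{\mathcal R}\|\prec Z$, the rows $\mathcal O$ and $\mathcal D$ of the eigenvalue equation read
$$v_{\mathcal O}=H_{\mathcal{OH}}v_{\mathcal H}/\lambda+O(\eta'),\qquad H_{\mathcal{DO}}v_{\mathcal O}/\lambda=O(\eta').$$

Lemma 1 gives $\|H_{\mathcal{DO}}H_{\mathcal{OH}}\|\prec\sqrt n$, and Lemma 4 gives $\|v_{\mathcal H}-v^\circ\|\prec n^{-\epsilon}$. Substituting the first equation into the second thus yields $\|Yv^\circ\|/\lambda^2\lesssim\eta'$. By (S27), the left side is at least $n^{-o(1)}K/\sqrt n$. This proves (S26) and completes the proof of Theorem 2. ∎
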